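# Optimal Stepsizes for Douglas-Rachford: A Quadratic Guarantee for the Ratio Rule and a Matching Hardness Result

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well the stepsizes of the Douglas-Rachford method can be chosen in polynomial time. For a linear monotone inclusion, let $N_*$ be the number of iterations which the best diagonal preconditioner needs to halve the error. Stepsizes which need $O(N_*^2)$ iterations can be computed in polynomial time. The eigenvector condition behind the heuristic of Lorenz, Marquardt and Naldi gives the same guarantee for the asymptotic rate. After that, the exponent two is proven to be optimal: it is NP-hard to reach $N_*^{2-\varepsilon}$, even up to a polynomial factor. This holds for the spectral radius as well, already for the primal-dual method on strongly convex quadratic problems. Finally, a two-dimensional example shows that a single stepsize can have two separate sweet spots.

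**Keywords.** Douglas-Rachford method, primal-dual method, stepsize selection, diagonal preconditioning, hardness of approximation

**AMS classification.** 47H05, 65K05, 68Q17, 90C25

## 1 Introduction

The Douglas-Rachford (DR) method converges for every stepsize, but the number of iterations depends heavily on this choice. Lorenz, Marquardt and Naldi [1], following [2], approach the choice through the spectral radius of the iteration for linear operators. They regard its explicit minimization as out of reach and derive a heuristic instead. In this work we ask what that heuristic guarantees, and whether any efficient method can guarantee more.

Let $A,B\in\mathbb R^{n\times n}$ be monotone with $A+B$ invertible, and write $J_T=(I+T)^{-1}$. The DR method with preconditioner $\Delta$ iterates the matrix

$$F_\Delta=I+J_{\Delta B}(2J_{\Delta A}-I)-J_{\Delta A}.$$

It satisfies $F_\Delta=(I+\Delta A)H_\Delta(I+\Delta A)^{-1}$ with

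$$H_\Delta=J_{\Delta A}\big(\Delta A+J_{\Delta B}(I-\Delta A)\big).$$

For affine operators, the same matrices propagate the error. Two classes are of particular interest.

**(S)** $A$ and $B$ are symmetric positive definite. This is DR, or equivalently ADMM, for the sum of two strongly convex quadratics.

**(PD)** For symmetric positive definite $A_1,A_2$,

$$A=\begin{bmatrix}A_1&0\\0&A_2^{-1}\end{bmatrix},\qquad B=\begin{bmatrix}0&K^T\\-K&0\end{bmatrix}.$$

This is the primal-dual DR method [1, 3] for $\min_x f(x)+g(Kx)$, where $f$ and $g$ have Hessians $A_1$ and $A_2$.

Fix a partition of the coordinates into $r$ blocks and an integer $R\ge1$. The admissible preconditioners are

$$\mathcal D=\{\Delta=\operatorname{diag}(t_1I,\dots,t_rI):\ 2^{-R}\le t_i\le2^R\}.$$

The case $r=1$ is treated in [2], the case $r=2$ in [1], and $r=n$ is diagonal preconditioning. We measure the cost of $\Delta$ by

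$$\tau(\Delta)=\frac1{1-\rho(H_\Delta)^2},\qquad N(\Delta)=\min\Big\{k:\ \|\Delta^{-1/2}F_\Delta^k\Delta^{1/2}\|\le\tfrac12\Big\}.$$

Minimizing $\tau$ means minimizing the spectral radius $\rho(H_\Delta)$. The number $N$ counts the iterations which halve every error, in the norm for which $F_\Delta$ is firmly non-expansive. The two costs agree up to a factor $O(n\log(2n))$ by Proposition 2.2. Their minima over $\mathcal D$ are denoted by $\tau_*$ and $N_*$. In statements on complexity, $A$ and $B$ are rational and $R$ is given in unary.

The heuristic of [1] asks for

$$t_i=\frac{\|z_i\|}{\|(Az)_i\|},\tag{1}$$

where $z$ is a dominant eigenvector of $H_\Delta$ and $z_i$ is its $i$-th block. We call (1) the *ratio rule*.

**Theorem 1.1.**

1. *The ratio rule, in the form of Definition 3.1, has a solution in $\mathcal D$. Every solution satisfies $\tau(\Delta)\le1+4N_*^2$.*
2. *Some $\Delta\in\mathcal D$ with $N(\Delta)\le96N_*^2$ can be computed in polynomial time.*
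3. *Let $r=n$, let $\varepsilon>0$, and let $q$ be a polynomial in the input length. Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm always finds $\Delta$ with $N(\Delta)\le qN_*^{2-\varepsilon}$, and none always finds $\Delta$ with $\tau(\Delta)\le q\tau_*^{2-\varepsilon}$. This holds within each of the classes (S) and (PD).*

### 1.1 Related works

Firm non-expansiveness of the DR map and the first linear rates are due to Lions and Mercier [4]. Optimal parameters are known for special quadratic programs [5]. Giselsson and Boyd [6] select a diagonal metric by minimizing a bound on the rate, and [7] does the same for the scalar parameter of the Hermitian/skew-Hermitian splitting. Such bounds can be tight over a problem class, but they do not compare the chosen stepsizes with the best ones for a given instance.

The rule (1) comes from [1, 2], where convergence of safeguarded versions is proven but their speed is not estimated. Recent work on adapting the metric during the iteration includes [8, 9]. NP-hardness is known for related problems in control design [10]. To our knowledge, no hardness result was available for the stepsizes of DR or ADMM.

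Several tools below are borrowed. It is known that an error bound with constant $\kappa$ yields $O(\kappa^2)$ iterations [11] and that restarts remove the square [12]. Proposition 2.3 is a variant of the convexity of scaled matrix norms [13], and iteration (5) is a relative of Osborne's matrix balancing [14]. Lemma 4.1 is an elementary estimate of the type studied in [15]. Lemma 4.2 uses Spingarn's partial inverse [16].

### 1.2 Paper organization and contribution

Section 2 encloses the cost between a log-convex function of the logarithmic stepsizes and its square. Section 3 deduces the first two parts of Theorem 1.1. The main contribution is the third part, which will be proven in Section 4. The paper closes with explicit examples for one and two stepsizes.

All results concern linear operators and stationary preconditioners. In particular, the first part is about condition (1), and not about the online scheme of [1], which replaces $z$ by the current iterate. The hardness result needs a growing number of stepsizes.

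## 2 A convex estimate for the speed of the preconditioned Douglas-Rachford method

For given $d,p\in\mathbb R^n$, the perturbed optimality system

$$a=Ax,\qquad b=By,\qquad a+b=d,\qquad x-y=p\tag{2}$$

has a unique solution. It satisfies $(x,a)=G(d,p)$ with

$$G=\begin{bmatrix}I\\A\end{bmatrix}(A+B)^{-1}\begin{bmatrix}I&B\end{bmatrix}.$$

Define

$$D_\Delta=\operatorname{diag}(\Delta^{-1/2},\Delta^{1/2}),\qquad G_\Delta=D_\Delta GD_\Delta,\qquad\kappa(\Delta)=\|G_\Delta\|,$$

$$W_\Delta=\begin{bmatrix}I&I\end{bmatrix}G_\Delta\begin{bmatrix}I\\I\end{bmatrix}.$$

Replacing $A,B$ by $\Delta^{1/2}A\Delta^{1/2},\Delta^{1/2}B\Delta^{1/2}$ turns $G$ into $G_\Delta$. It turns the unpreconditioned DR matrix into $F:=\Delta^{-1/2}F_\Delta\Delta^{1/2}$. Hence, by [4],

$$\|Fw\|^2+\|w-Fw\|^2\le\|w\|^2\qquad\text{for all }w\in\mathbb C^n.\tag{3}$$

In particular, every eigenvalue $\lambda$ of $H_\Delta$ satisfies $|1-\lambda|^2\le1-|\lambda|^2$.

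**Lemma 2.1.** *It holds that $W_\Delta=(I-F)^{-1}$ and $\operatorname{Re}\langle W_\Delta z,z\rangle\ge\|z\|^2$ for all $z\in\mathbb C^n$. Furthermore,*

$$\tau(\Delta)=\max_{\nu\in\operatorname{spec}W_\Delta}\frac{|\nu|^2}{2\operatorname{Re}\nu-1},\qquad\kappa(\Delta)\le\|W_\Delta\|\le2\kappa(\Delta).$$

*Proof.* We may assume $\Delta=I$. Then $I-F=J_B(A+B)J_A$ and $W_\Delta=(I+A)(A+B)^{-1}(I+B)$, which gives the first claim. The second is (3) for $w=W_\Delta z$. The eigenvalues of $F$ are $\lambda=1-1/\nu$, so $1-|\lambda|^2=(2\operatorname{Re}\nu-1)/|\nu|^2$. The bound $\|W_\Delta\|\le2\kappa$ follows from the definition.

Now let $(x,a,y,b)$ solve (2) and set $w=x+a$. The reflection $R_B=2J_B-I$ is non-expansive and maps $y+b$ to $y-b$. Since $x-a=y+b+p-d$,

$$2(w-Fw)=w-R_B(x-a)=p+d-R_B(p-d).$$

Thus $\|w-Fw\|\le\frac12(\|p+d\|+\|p-d\|)\le\|(d,p)\|$. Monotonicity of $A$ gives $\|(x,a)\|\le\|w\|$. Together, $\|(x,a)\|\le\|W_\Delta\|\,\|(d,p)\|$. ∎

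**Proposition 2.2.** *For every positive diagonal $\Delta$,*

$$\tfrac12\kappa(\Delta)\le N(\Delta)\le12\kappa(\Delta)^2,\qquad\tfrac34\tau(\Delta)\le N(\Delta)\le3n\ln(2n)\,\tau(\Delta).$$

*Proof.* By (3), $\|F\|^2\le1-\|W_\Delta\|^{-2}$. Hence

$$N\le\lceil2\ln2\,\|W_\Delta\|^2\rceil\le3\|W_\Delta\|^2\le12\kappa^2.$$

Conversely, $\kappa\le\|W_\Delta\|\le\sum_{k\ge0}\|F^k\|\le2N$.

Write $\rho=\rho(F)$. From $\rho^N\le\frac12$ we get $1-\rho^2\ge1-4^{-1/N}\ge3/(4N)$.

For the last bound, take a Schur basis of $F$ and let $P_j$ be the orthogonal projector onto the invariant span of its first $j$ vectors. For a unit vector $z_n$ and $k\ge1$, define $z_{j-1}=P_{j-1}F^kz_j$ for $j=n,\dots,1$. Triangularity gives $\|F^kz_j-z_{j-1}\|\le\rho^k$, and $z_0=0$. Since $\|F\|\le1$, telescoping yields

$$\|F^{nk}\|\le n\rho^k\le n\,e^{-k/(2\tau)}.$$

Therefore $N\le n\lceil2\tau\ln(2n)\rceil\le3n\ln(2n)\tau$. ∎

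**Proposition 2.3.** *As a function of $\theta=(\ln t_1,\dots,\ln t_r)$, the quantity $\ln\kappa(\Delta)$ is convex and $1$-Lipschitz for the maximum norm.*

*Proof.* We have $D_\Delta=e^{\Theta}$ with a real diagonal matrix $\Theta$ which depends linearly on $\theta$ and satisfies $\|\Theta\|=\frac12\|\theta\|_\infty$. This gives the Lipschitz bound.

Along a line $\Theta_0+\zeta\Theta_1$, the function $\zeta\mapsto e^{\Theta_0+\zeta\Theta_1}Ge^{\Theta_0+\zeta\Theta_1}$ is entire. Its norm depends only on $\operatorname{Re}\zeta$, because imaginary shifts produce unitary factors. Hadamard's three lines theorem shows that the logarithm of this norm is convex in $\operatorname{Re}\zeta$. ∎

Combining both propositions gives a weak form of the sweet spot phenomenon.

**Corollary 2.4.** *For $\Delta_0,\Delta_1\in\mathcal D$ it holds that $N(\Delta_0^{1/2}\Delta_1^{1/2})\le48\,N(\Delta_0)N(\Delta_1)$.*

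## 3 Stepsizes which are optimal up to a square

### 3.1 The ratio rule

Call an eigenvector of $H_\Delta$ *dominant* if its eigenvalue has modulus $\rho(H_\Delta)$. The quotient in (1) may jump where two eigenvalues exchange dominance, and it may leave the admissible range. We therefore allow several eigenvectors and project onto the range.

**Definition 3.1 (Balanced preconditioner).** A preconditioner $\Delta\in\mathcal D$ is *balanced* if there are finitely many dominant eigenvectors $z^j\in\mathbb C^n$ such that, for every block $i$,

$$t_i=\operatorname{proj}_{[2^{-R},2^R]}\left(\sqrt{\frac{\sum_j\|z^j_i\|^2}{\sum_j\|(Az^j)_i\|^2}}\right).$$

A positive number divided by zero is read as $\infty$, and $0/0$ imposes no condition.

With $\alpha_i=t_i^{-1}\sum_j\|z_i^j\|^2$ and $\beta_i=t_i\sum_j\|(Az^j)_i\|^2$, this is equivalent to

$$(\alpha_i-\beta_i)(t'-t_i)\le0\qquad\text{for all }i\text{ and all }t'\in[2^{-R},2^R].\tag{4}$$

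**Theorem 3.2.** *A balanced preconditioner exists. Every balanced $\Delta$ satisfies $\tau(\Delta)\le1+4N_*^2$. If the eigenvalues of all $z^j$ are real, then even $\tau(\Delta)\le1+2N_*$.*

*Proof.* **1. Existence.** Let $\Gamma(t)$ be the convex hull of the vectors

$$\big(t_i^{-1}\|z_i\|^2-t_i\|(Az)_i\|^2\big)_{i=1}^r,$$

where $z$ ranges over the dominant unit eigenvectors. These sets are nonempty and lie in a fixed closed ball. By continuity of the spectral radius and Carathéodory's theorem, $\Gamma$ has a closed graph.

Kakutani's theorem gives a fixed point of $(t,\gamma)\mapsto\{\operatorname{proj}(t+\gamma)\}\times\Gamma(t)$, where the projection is onto $[2^{-R},2^R]^r$. After absorbing the convex weights into the eigenvectors, this fixed point satisfies (4).

**2. Comparison with other stepsizes.** Let $H_\Delta z=\lambda z$ and $y=J_{\Delta B}(z-\Delta Az)$. Then $\lambda(z+\Delta Az)=y+\Delta Az$, and hence

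$$\lambda z-y=(1-\lambda)\Delta Az,\qquad\lambda Az+By=(1-\lambda)\Delta^{-1}z.$$

This is system (2) for $x=\lambda z$. For any $\Delta'\in\mathcal D$, it follows that $\lambda v=(1-\lambda)G_{\Delta'}u$ with

$$u=\big(\Delta'^{1/2}\Delta^{-1}z,\ \Delta'^{-1/2}\Delta Az\big),\qquad v=\big(\Delta'^{-1/2}z,\ \Delta'^{1/2}Az\big).$$

Form these vectors for each $z^j$ and put $c_i=t_i'/t_i$. By (4),

$$\sum_j\|u^j\|^2-\sum_j\|v^j\|^2=\sum_i(\alpha_i-\beta_i)(c_i-c_i^{-1})\le0.$$

With $\rho=\rho(H_\Delta)$, we conclude that $\rho\le\kappa(\Delta')\max_j|1-\lambda_j|$.

Choose $\Delta'$ with $N(\Delta')=N_*$, so that $\kappa(\Delta')\le2N_*$. Since $|1-\lambda_j|^2\le1-\rho^2$,

$$\tau(\Delta)=1+\frac{\rho^2}{1-\rho^2}\le1+4N_*^2.$$

Real eigenvalues are nonnegative by (3). In that case $\lambda_j=\rho$, and $\tau(\Delta)\le1+\rho/(1-\rho)\le1+2N_*$. ∎

### 3.2 Computation in polynomial time

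**Theorem 3.3.** *A rational $\Delta\in\mathcal D$ with $N(\Delta)\le96N_*^2$ can be computed in polynomial time.*

*Proof.* The convex function $\theta\mapsto\ln\kappa$ can be evaluated to any prescribed accuracy in polynomial time. The ellipsoid method therefore minimizes it over the box $\|\theta\|_\infty\le R\ln2$, up to a fixed additive error, in polynomial time [17, Theorem 4.3.13]. By the Lipschitz bound, we can round to rational stepsizes with

$$\kappa(\Delta)\le\sqrt2\min_{\mathcal D}\kappa\le2\sqrt2N_*.$$

Proposition 2.2 gives the claim. ∎

At the price of a factor $n$, a damped ratio rule can replace the ellipsoid method. Index the rows and columns of $G_\Delta$ by two copies of the coordinates. Let $\tilde\alpha_i$ be half the sum of the squared norms of all rows and columns which belong to block $i$ in the first copy. Define $\tilde\beta_i$ likewise for the second copy. Update all stepsizes simultaneously by

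$$t_i^+=\operatorname{proj}_{[2^{-R},2^R]}\big(t_i\,(\tilde\alpha_i/\tilde\beta_i)^{1/4}\big).\tag{5}$$

For comparison, the square root in Definition 3.1 equals $t_i(\alpha_i/\beta_i)^{1/2}$.

**Proposition 3.4.** *From any start in $\mathcal D$, $31R^2$ updates (5) yield $N(\Delta)\le131\,nN_*^2$.*

*Proof.* The function $\Phi(\theta)=\|G_\Delta\|_F^2$ is a nonnegative combination of exponentials of linear forms. Thus $\ln\Phi$ is convex, and it is $2$-Lipschitz for the maximum norm. The inequality $e^{u+v}\le\frac12(e^{2u}+e^{2v})$ gives

$$\Phi(\theta+h)\le U(h):=\sum_i\big(\tilde\alpha_ie^{-2h_i}+\tilde\beta_ie^{2h_i}\big),$$

with equal values and gradients at $h=0$. The update (5) minimizes $U$ over the admissible box.

Let $\theta^*$ minimize $\Phi$ on the box. Put $\Lambda=2R\ln2$ and $E=\ln(\Phi(\theta)/\Phi(\theta^*))\le2\Lambda$. Test $U$ with $h=s(\theta^*-\theta)$, where $s=E/(8\Lambda^2)\le1$, so that $\|h\|_\infty\le\frac14$. Convexity and $e^u\le1+u+u^2$ for $|u|\le1$ give

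$$U(h)\le\Phi(\theta)\,(1-sE+4s^2\Lambda^2).$$

Hence $E^+\le E-E^2/(16\Lambda^2)$, and $E\le16\Lambda^2/k$ after $k$ updates. For $k=31R^2$ we get $E\le1$. Since $G$ has rank $n$, it follows that $\kappa^2\le\Phi\le e\,n\min_{\mathcal D}\kappa^2\le4e\,nN_*^2$. Apply Proposition 2.2. ∎

**Remark 3.5.** The square is a feature of the plain iteration. Since $\frac1k\sum_{j<k}F^j=\frac1kW_\Delta(I-F^k)$, the average of $23N_*$ iterates halves the error for the stepsizes of Theorem 3.3. Restarting from averages, as in [12], therefore avoids the obstruction of the next section.

## 4 Hardness of the stepsize selection

By Lemma 2.1, an eigenvalue of $W_\Delta$ of modulus $L$ costs about $L$ if its real part is comparable to $L$. It costs about $L^2$ if it lies close to the imaginary axis. We will attach to each clause of a Boolean formula an oscillation which no diagonal scaling can remove, and which can only be damped through a true literal. The following lemma will detect the undamped case.

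**Lemma 4.1.** *If $\|(W_\Delta-\mathrm i\omega I)z\|\le3$ for a unit vector $z\in\mathbb C^n$ and some $\omega\ge18n$, then $\tau(\Delta)\ge\omega^2/(72n)$.*

*Proof.* Put $M=W_\Delta-\mathrm i\omega I$ and $y=Mz$. By Lemma 2.1, $M$ is invertible and the Hermitian part of $M^{-1}$ is positive definite. Moreover,

$$\operatorname{Re}\langle M^{-1}y,y\rangle\ge1\ge\|y\|^2/9.$$

Hence $\operatorname{Re}\operatorname{tr}M^{-1}\ge1/9$, and some eigenvalue $\nu$ of $W_\Delta$ satisfies $|\nu-\mathrm i\omega|\le9n$. Then $|\nu|\ge\omega/2$ and $2\operatorname{Re}\nu-1\le18n$. The claim follows from Lemma 2.1. ∎

### 4.1 A pair of operators for a Boolean formula

Satisfiability is NP-complete for formulas in which every clause has three literals, not necessarily distinct, which are either all positive or all negative [18]. Take such a formula with $m$ clauses. We may assume that $m$ is large and that the formula consists of two identical copies on disjoint sets of variables. Set

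$$L=2^m,\qquad n=14m.$$

Every clause receives seven *nodes* $1,\dots,7$, of which $5,6,7$ represent its literals. Every node $v$ has two coordinates. Let $e_v,f_v\in\mathbb R^n$ equal $(1,1)$ and $(1,-1)$, respectively, on these coordinates and vanish elsewhere. Two literal nodes are *in conflict* if their literals are complementary.

Write $u\wedge v=uv^T-vu^T$. For a clause $c$, with node numbers referring to that clause, define

$$\begin{aligned}
Y_c&=L\,e_1\wedge e_2+e_1\wedge e_4+e_3\wedge(e_2+e_5+e_6+e_7),\\
X_c&=2L\,f_1\wedge f_2+f_3f_3^T+f_4f_4^T+\sum_{v=5}^7\Big(L^{-47}f_vf_v^T+L^{-24}f_v\wedge(Lf_1+e_1)\Big).
\end{aligned}$$

Then put

$$Y=\sum_cY_c,\qquad X=\sum_cX_c+L^{-24}\sum_{(v,v')}f_v\wedge f_{v'}.$$

The last sum runs over all conflicts, with the positive literal listed first. The matrix $X$ is monotone and $Y$ is skew-symmetric.

We first study (2) for $X$ and the relation $Y^{-1}$, that is, with $a=Xx$ and $y=Yb$. Since $Yf_v=0$ for all nodes, we have $YXY=0$. The ranges of $X$ and $X^T$ lie in the span of all $f_v$ and the vectors $e_1$ of all clauses. The vector $Ye_1=-2(Le_2+e_4)$ is orthogonal to this span, so $XYX=0$.

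Consequently $(I+YX)^{-1}=I-YX$. The system reduces to $(I+YX)x=p+Yd$, so it is uniquely solvable, with solution matrix

$$G^0=\begin{bmatrix}Y&I-YX\\XY&X\end{bmatrix}.$$

For a positive diagonal $\Delta$, write

$$\hat X=\Delta^{1/2}X\Delta^{1/2},\quad\hat Y=\Delta^{-1/2}Y\Delta^{-1/2},\quad\hat e_v=\Delta^{-1/2}e_v,\quad\hat f_v=\Delta^{1/2}f_v,$$

and scale $Y_c$ like $Y$. The construction rests on two facts which hold for every $\Delta$:

$$\text{all vectors }\hat e_v,\hat f_v\text{ are mutually orthogonal},\qquad\|\hat e_v\|\,\|\hat f_v\|\ge2.\tag{6}$$

The second is the inequality $(1/t+1/t')(t+t')\ge4$.

The sum of the four blocks of $D_\Delta G^0D_\Delta$ is $W^0=I+\hat Y+(I-\hat Y)\hat X(I-\hat Y)^T$. Explicitly,

$$\begin{aligned}
W^0=I&+\sum_c\Big(\Sigma_c+\hat f_3\hat f_3^T+\hat f_4\hat f_4^T+\sum_{v=5}^7\big(L^{-47}\hat f_v\hat f_v^T+L^{-24}\hat f_v\wedge h_c\big)\Big)\\
&+L^{-24}\sum_{(v,v')}\hat f_v\wedge\hat f_{v'},
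\end{aligned}\tag{7}$$

where

$$\Sigma_c=\hat Y_c+2L\,\hat f_1\wedge\hat f_2,\qquad h_c=L\hat f_1+\Delta^{1/2}e_1+2L\hat e_2+2\hat e_4.$$

### 4.2 Passing to convex quadratic problems

In a positive clause, colour the nodes $1,3$ white and the others black. In a negative clause, use the opposite colours. Then every wedge product in $X$ and $Y$ joins nodes of different colours. Let $\mathcal P$ be the permutation matrix on $\mathbb R^{2n}$ which exchanges the indices $j$ and $n+j$ for every black coordinate $j$.

**Lemma 4.2.** *In each of the classes (S) and (PD), one can compute in time polynomial in $m$ a rational pair $A,B\in\mathbb R^{n\times n}$ whose matrix $G$ satisfies $\|\mathcal PG\mathcal P-G^0\|\le L^{-51}$.*

*Proof.* With the white coordinates first,

$$X+\delta I=\begin{bmatrix}P&C\\-C^T&Q\end{bmatrix},\qquad Y=\begin{bmatrix}0&S\\-S^T&0\end{bmatrix},$$

where $P$ and $Q$ are symmetric positive definite for $\delta>0$.

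On each black coordinate, replace $(x_j,a_j)$ by $(a_j,x_j)$ and $(y_j,b_j)$ by $(-b_j,-y_j)$. This exchanges $d_j$ and $p_j$, so it conjugates the solution matrix by $\mathcal P$. The graph of $X+\delta I$ becomes the graph of

$$A^\delta=\begin{bmatrix}P&0\\0&0\end{bmatrix}+\begin{bmatrix}C\\I\end{bmatrix}Q^{-1}\begin{bmatrix}C^T&I\end{bmatrix},$$

which is symmetric positive definite. The relation $y=Yb$ becomes $(y,b)\in V\times V^\perp$ with $V=\ker[I\ \ S]$. Let $\Pi$ be the orthogonal projector onto $V^\perp$, which is rational.

For the class (S), take $B^\delta=\delta^{-1}\Pi+\delta I$.

For the class (PD), order the coordinates by the two copies of the formula. Then $A^\delta=A'\oplus A'$ and $\Pi=\Pi'\oplus\Pi'$. Take $A_1=A_2^{-1}=A'$ and $K=\delta^{-1}\Pi'$. This means $B^\delta=\delta^{-1}\mathcal J\Pi$, where $\mathcal J=\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]$ commutes with $\Pi$.

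Parametrize the graph of $A^\delta$ by the exchanged version of $(\xi,(X+\delta I)\xi)$. Parametrize the graph of $B^\delta$ by

$$y=(I-\Pi)\eta+\delta\Pi\eta,\qquad b=\Pi\eta+\delta y\quad\text{or}\quad b=\mathcal J\Pi\eta,$$

respectively. At $\delta=0$, both choices parametrize $V\times V^\perp$ bijectively.

The equations $a+b=d$ and $x-y=p$ now form a square linear system for $(\xi,\eta)$. Its coefficients are polynomials in $\delta$ of degree at most two, with rational coefficients of polynomial length. It is nonsingular at $\delta=0$, where its solution matrix for $(x,a)$ is $\mathcal PG^0\mathcal P$.

By Cramer's rule, the inverse of the system at $\delta=0$ has norm at most $2^{\operatorname{poly}(m)}$. A Neumann series then gives $\|\mathcal PG\mathcal P-G^0\|\le2^{\operatorname{poly}(m)}\delta$ whenever $\delta\le2^{-\operatorname{poly}(m)}$. Hence a number $\delta$ of polynomial length suffices. ∎

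### 4.3 The gap between satisfiable and unsatisfiable formulas

Fix a pair from Lemma 4.2. Denote its diagonal preconditioners by $\tilde\Delta$, and let $\Delta$ arise from $\tilde\Delta$ by inverting the black entries. Then

$$\mathcal PG_{\tilde\Delta}\mathcal P=D_\Delta(\mathcal PG\mathcal P)D_\Delta,\qquad[I\ \ I]\,\mathcal P=[I\ \ I].$$

Therefore

$$\|W_{\tilde\Delta}-W^0\|\le2L^{50}L^{-51}\le1\qquad\text{if }L^{-50}I\preceq\Delta\preceq L^{50}I.\tag{8}$$

All constants in the following $O$-terms are absolute.

**Proposition 4.3.** *If the formula is satisfiable, then $\tau(\tilde\Delta)=O(L)$ for some $\tilde\Delta$ with diagonal entries in $\{L^{-48},1,L^{48}\}$.*

*Proof.* Fix a satisfying assignment and select one true literal node $v(c)$ in each clause. Let $\Delta$ equal $L^{48}$ on the selected nodes and $1$ elsewhere. No two selected nodes are in conflict, so all conflict terms in (7) have entries of modulus at most one. By (7) and (8),

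$$W_{\tilde\Delta}=L\sum_cZ_c+\mathcal E,\qquad\|\mathcal E\|=O(m),$$

where, with $v=v(c)$,

$$Z_c=e_1\wedge e_2+2f_1\wedge f_2+f_v\wedge(f_1+2e_2)+f_vf_v^T.$$

The $Z_c$ are copies of one fixed monotone matrix. They act on the mutually orthogonal spaces $\operatorname{span}\{e_1,e_2,f_1,f_2,f_v\}$ and vanish on the orthogonal complements.

We claim that all eigenvalues of this $5\times5$ matrix have positive real part. An eigenvector $z$ with purely imaginary eigenvalue would satisfy $f_v^Tz=0$. The $f_v$-component of the eigenvalue equation would then give $(f_1+2e_2)^Tz=0$. The other components would make $z$ an eigenvector of $e_1\wedge e_2+2f_1\wedge f_2$ in the span of $e_1,e_2,f_1,f_2$. There, this matrix has the simple eigenvalues $\pm2\mathrm i,\pm4\mathrm i$, with eigenvectors $e_1\pm\mathrm ie_2$ and $f_1\pm\mathrm if_2$. None of them is annihilated by $(f_1+2e_2)^T$, which proves the claim.

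Thus there are absolute constants $c_0,C_0>0$ such that

$$\Big\|\Big(\sum_cZ_c-\zeta I\Big)^{-1}\Big\|\le\frac{C_0}{|\zeta|}\qquad\text{for }\operatorname{Re}\zeta\le c_0,\ \zeta\ne0.$$

Let $\nu$ be an eigenvalue of $W_{\tilde\Delta}$. Then $|\nu|=O(L)$ and $\operatorname{Re}\nu\ge1$. If $\operatorname{Re}\nu>c_0L$, we get $|\nu|^2/(2\operatorname{Re}\nu-1)=O(L)$. Otherwise the resolvent bound forces $|\nu|\le C_0\|\mathcal E\|=O(m)$, and the quotient is $O(m^2)=O(L)$. Lemma 2.1 finishes the proof. ∎

**Proposition 4.4.** *If the formula is unsatisfiable, then $\tau(\tilde\Delta)\ge L^2/(18n)$ for every positive diagonal $\tilde\Delta$.*

*Proof.* We may assume $\tau(\tilde\Delta)\le L^2$.

**1. The stepsizes are confined.** Since $m$ is large, Proposition 2.2 gives

$$\kappa(\tilde\Delta)\le6n\ln(2n)L^2\le L^3/2.$$

Every nonzero entry of $X$ or $Y$ has modulus at least $L^{-47}$. By Lemma 4.2, the corresponding entry of $\mathcal PG\mathcal P$ is at least half as large in modulus. Hence all entries of $\hat X$ and $\hat Y$ have modulus at most $L^3$.

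Let $t_v$ denote either of the two entries of $\Delta$ at node $v$. Within each clause we obtain the following bounds, in this order.

| Entries used | Consequence |
|---|---|
| diagonal of $\hat X$ | $t_3,t_4\le L^3$ and $t_5,t_6,t_7\le L^{50}$ |
| $\hat Y$ between $4$ and $1$, and between $3$ and $2,5,6,7$ | $t_1,t_2,t_5,t_6,t_7\ge L^{-9}$ |
| $\hat X$ between $1$ and $2$ | $t_1,t_2\le L^{13}$ |
| $\hat Y$ between $4$ and $1$, and between $3$ and $2$ | $t_3,t_4\ge L^{-19}$ |

In particular, (8) applies. Moreover,

$$\|h_c\|\le\sqrt2\,\big(L^{15/2}+L^{13/2}+2L^{11/2}+2L^{19/2}\big)\le L^{10}.$$

**2. One clause is almost decoupled.** Call a literal node *active* if one of its two stepsizes exceeds $L^{27}$. For a conflict $(v,v')$, the entries of $\hat X$ give $t_vt_{v'}\le L^{54}$, so $v$ and $v'$ are not both active. Hence some assignment makes all active literals true.

Since the formula is unsatisfiable, some clause $c$ has no active node. For this clause,

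$$\sum_{v=5}^7L^{-24}\|\hat f_v\|\,\|h_c\|\le3\sqrt2\,L^{-24+27/2+10}\le1.\tag{9}$$

**3. This clause carries an undamped oscillation.** By (6),

$$\|\Sigma_c\|\ge L\|\hat e_1\|\,\|\hat e_2\|\qquad\text{and}\qquad\|\Sigma_c\|\ge2L\|\hat f_1\|\,\|\hat f_2\|.$$

Multiplying these and using (6) again gives $\|\Sigma_c\|^2\ge8L^2$. As $\Sigma_c$ is real and skew-symmetric, it has an eigenvalue $\mathrm i\omega$ with $\omega\ge2L\ge18n$.

A corresponding unit eigenvector $z$ lies in the complex span of the vectors $\hat e_1,\dots,\hat e_7,\hat f_1,\hat f_2$ of clause $c$. By (6), it is orthogonal to every other $\hat f_v$. It also vanishes on the coordinates of the other clauses. Thus (7) reduces to

$$W^0z=z+\mathrm i\omega z+L^{-24}\sum_{v=5}^7(h_c^Tz)\,\hat f_v.$$

With (8) and (9), we obtain $\|(W_{\tilde\Delta}-\mathrm i\omega I)z\|\le3$. Lemma 4.1 gives the claim. ∎

**Theorem 4.5.** *Let $r=n$, $\varepsilon>0$ and let $q$ be a polynomial in the input length. Suppose that, on one of the classes (S) and (PD), a polynomial time algorithm always returns a rational $\Delta\in\mathcal D$ with $\tau(\Delta)\le q\tau_*^{2-\varepsilon}$, or always returns one with $N(\Delta)\le qN_*^{2-\varepsilon}$. Then $\mathrm P=\mathrm{NP}$.*

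*Proof.* We may assume $\varepsilon<1$. By Proposition 2.2, the second guarantee implies the first with another polynomial.

Apply the algorithm to the pair from Lemma 4.2 with $R=48m$. The input length is polynomial in $m$, while $L=2^m$. If the formula is satisfiable, Proposition 4.3 shows that the output has

$$\tau\le\operatorname{poly}(m)\,L^{2-\varepsilon}\le\frac{L^2}{36n}$$

for large $m$. Otherwise, Proposition 4.4 gives $\tau\ge L^2/(18n)$.

The two cases are distinguished by computing the eigenvalues of the rational iteration matrix to accuracy $L^{-3}$. This takes polynomial time and decides satisfiability. ∎

Theorems 3.2, 3.3 and 4.5 together prove Theorem 1.1.

## 5 Examples

### 5.1 One stepsize with two sweet spots

For a large number $L$ and $a=1+L^2$, consider the pair of class (S)

$$A=\begin{bmatrix}a&L\\L&1\end{bmatrix},\qquad B=\begin{bmatrix}a&-L\\-L&1\end{bmatrix}.$$

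Since $A+B=\operatorname{diag}(2a,2)$, direct multiplication gives

$$W_{tI}=I+\frac12\begin{bmatrix}t+\frac1{at}&L^3/a\\-L^3/a&\frac1t+\frac ta\end{bmatrix}.$$

For $t=L$ and for $t=1/L$, the eigenvalues of $W_{tI}/L$ tend to $\frac12e^{\pm\mathrm i\pi/3}$ as $L\to\infty$. For $t=1$, the eigenvalues of $W_I$ are $\frac32+\frac1{2a}\pm\mathrm i\frac{L^3}{2a}$. By Lemma 2.1,

$$\tau(L^{-1}I)\sim\frac L2,\qquad\tau(I)\sim\frac{L^2}8,\qquad\tau(LI)\sim\frac L2.$$

So the spectral radius is not unimodal in $t$, and Corollary 2.4 is sharp up to the constant.

The slow stepsize $t=1$ satisfies the ratio rule. Indeed, $z=(I+A)^{-1}w$ with $w=(1,\mathrm i)$ is a dominant eigenvector of $H_I$. The eigenvalues of $A$ are $\mu$ and $1/\mu$ for some $\mu>0$, and $w$ has components of modulus one in every real orthonormal basis. Hence

$$\|z\|^2=\frac{1+\mu^2}{(1+\mu)^2}=\|Az\|^2.$$

The exponent two in Theorem 3.2 is therefore attained for $n=2$ and $r=1$. The stepsize $(\lambda_{\min}(A)\lambda_{\max}(A))^{-1/2}$ from [6] also equals one here.

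### 5.2 Primal and dual stepsizes with four sweet spots

Let $A_1=A_2^{-1}$ be the matrix $A$ of Section 5.1, let $K=\delta^{-1}\operatorname{diag}(1,0)$, and let $\Delta=\operatorname{diag}(tI,sI)$ as in [1]. This is the construction of Lemma 4.2 for two copies of $X=\left[\begin{smallmatrix}1&L\\-L&1\end{smallmatrix}\right]$ and $Y=0$, with the second coordinate black. No shift of $X$ is needed. As $\delta\to0$,

$$W_\Delta\to\begin{bmatrix}1+t&L\\-L&1+1/t\end{bmatrix}\oplus\begin{bmatrix}1+s&L\\-L&1+1/s\end{bmatrix}$$

uniformly on $\mathcal D$.

Take $2^R\ge L$ and $\delta$ sufficiently small. Then $\tau=O(L)$ at the four points with $t,s\in\{L^{-1},L\}$. On the lines $t=1$ and $s=1$, the limit has the eigenvalues $2\pm\mathrm iL$, so $\tau\ge L^2/3$. Thus the primal-dual method has four regions of good stepsizes, and every path in $\mathcal D$ between two of them passes through stepsizes whose cost is at least of order $L^2$.
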